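\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\allowdisplaybreaks

\begin{document}

\title[Exact controllability by one scalar control]{Exact controllability of a fractional diffusion equation with a jumping nonlinearity by one scalar control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study the Dirichlet problem on an interval for
$^CD_t^\alpha v=v_{\xi\xi}+av^+-bv^-+c(\xi)u(t)$, $0<\alpha<1$.
The control $u$ is scalar. The profile $c$ is smooth, is comparable to the first eigenfunction, and has no zero Fourier coefficient. If $a=b$, some smooth initial states cannot be driven to zero. We prove that if $a\neq b$, every initial state in a space of type $W^{4,\infty}$ can be driven exactly, in any time, to every target of constant sign in a space of type $W^{6,\infty}$, zero included. The control is bounded and its cost is linear in the data. From these initial states, no such smooth target with a simple interior zero is reachable by a bounded control. The result holds path by path under a spatially smooth fractional Brownian noise with $H>1-\alpha$ that is switched off near both ends of the time interval.

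\medskip
\noindent\textbf{AMS Subject Classification:} 93B05, 35R11, 93C20, 60G22.

\section{Introduction}

Diffusion equations with a Caputo time derivative of order $\alpha\in(0,1)$ describe transport in media that trap particles. Their solutions forget slowly: the $n$th Fourier mode of the initial state is damped by a factor of order $n^{-2}$ instead of $e^{-n^2t}$. This makes them hard to control. The linear equation is approximately controllable \cite{FY}, but it cannot be brought to rest \cite{LZ}. Chorfi, Et-tahri and Maniar \cite{CEM} recently showed that it is not even null controllable at a single instant by bounded controls whose region of action misses an open set. A survey is given in \cite{CCEM}.

Exact controllability has nevertheless been the aim of much work on semilinear equations. Lakhel \cite{La} considers fractional neutral equations with infinite delay, driven by a fractional Brownian motion (fBm). His application is a one-dimensional diffusion with a control of the form $c(\xi)u(t)$. The method inverts the control operator of the linear equation and treats the nonlinearity as a perturbation. However, the semigroup is compact, so the control operator is compact and cannot be onto; this is Triggiani's obstruction \cite{Tr}. The question behind that example therefore remains. \emph{Can a semilinear fractional diffusion equation be controlled exactly, in a space of finite smoothness, by one scalar input?}

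We show that it can, and that the nonlinearity is the reason. We consider
\begin{equation}\label{eq1}
\left\{\begin{array}{l}
d\big[J^{1-\alpha}(v-v_0)\big]=\big[v_{\xi\xi}+av^+-bv^-+c(\xi)u(t)\big]dt+\sigma(t)\,dB^H(t),\\[3pt]
v(t,0)=v(t,\pi)=0,\qquad 0<t\le T,\quad 0<\xi<\pi .
\end{array}\right.
\end{equation}
Here $J^{1-\alpha}$ is the Riemann--Liouville integral, $v^\pm=\max(\pm v,0)$, and $a,b\in\R$. The term $av^+-bv^-$ is the jumping nonlinearity of Fu\v c\'\i k \cite{Fu}. The profile $c$ is smooth, is comparable to $\sin\xi$, and has no zero sine coefficient. Our results are new already for $\sigma=0$.

If $a=b$, the equation is linear and some smooth initial states cannot be steered to zero. If $a\ne b$, however small the difference, every initial state in a Banach space $\D_1$ can be steered exactly, in any time, to every target of constant sign in a Banach space $\D_2$ (Theorem \ref{main}). Away from the boundary these spaces are $W^{4,\infty}$ and $W^{6,\infty}$. The target $0$ is allowed, and the data need not be small. For bounded controls, neither kind of restriction can be dropped: targets with a simple interior zero are not reachable, and a null controllable initial state must be $C^1$ (Theorem \ref{neg}). We allow a spatially smooth noise with $H>1-\alpha$ acting on a compact subinterval of $(0,T)$. The target is then reached almost surely by a control that anticipates the noise, as in \cite{La}, and with probability arbitrarily close to one by an adapted control (Corollary \ref{cor}).

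The mechanism is as follows. A source acting at a time $s<T$ affects $v(T)$ through an invertible operator that gains exactly four derivatives. If $v(s,\cdot)$ has a simple zero, the second derivative of $v^+$ contains a Dirac mass at that zero. When the zero sweeps across the interval, these masses add up to a multiple of its occupation density. A scalar control can prescribe the speed of the zero, and hence this density, which is a whole function of $\xi$.

Three earlier ideas enter the proof. Controls with moving support restore controllability for some equations with memory \cite{MRR,CZZ}; here the actuator is fixed and the nonlinearity produces the moving source. Passing through a large excursion in order to exploit a nonlinearity is Coron's return method \cite{Co}. Outside the sweep we neutralize the nonlinearity by fast oscillations, as in the theory of dither \cite{ZS}. For $\alpha=1$, scalar controls go back to Fattorini and Russell \cite{FR}. The closest nonlinear result we know is that of Beauchard and Marbach \cite{BM}, who recover lost directions of scalar-input parabolic equations through quadratic terms and obtain local null controllability. Our conclusion is false for $\alpha=1$; see Section 4. We do not treat the neutral and delay terms of \cite{La}, other nonlinearities, or higher dimensions.

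Section 2 introduces the spaces and the linear estimates. Section 3 states and proves the controllability results. Section 4 gives an example.

\section{Preliminaries}

Throughout, $0<\alpha<1$, $*$ is convolution on $[0,t]$, and $J^\alpha h=(t^{\alpha-1}/\Gamma(\alpha))*h$. We use two facts about the Mittag-Leffler functions. For real $\beta$ and every $N$ \cite[Theorem 1.4]{Po},
\begin{equation}\label{asym}
E_{\alpha,\beta}(-x)=-\sum_{k=1}^N\frac{(-x)^{-k}}{\Gamma(\beta-k\alpha)}+O(|x|^{-N-1})
\end{equation}
as $x\to\infty$ in a sector around the positive axis. Moreover, there is a probability density $\Phi_\alpha$ on $(0,\infty)$ such that, for all real $z$ \cite[Appendix F]{Ma},
\begin{equation}\label{sub}
E_{\alpha,1}(z)=\int_0^\infty\Phi_\alpha(s)e^{zs}ds,\qquad
E_{\alpha,\alpha}(z)=\alpha\int_0^\infty s\,\Phi_\alpha(s)e^{zs}ds .
\end{equation}

Let $X=L^2(0,\pi)$ and let $\Lambda=-\partial_\xi^2$ with Dirichlet conditions. We write $v=\sum_{n\ge1}v_{(n)}\sin n\xi$. Put
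$$A=b-\Lambda,\qquad \kappa=a-b,$$
so that $v_{\xi\xi}+av^+-bv^-=Av+\kappa v^+$. Define
$$T_\alpha(t)=E_{\alpha,1}(t^\alpha A),\qquad K(t)=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A).$$
Then $T_\alpha'=AK$. The eigenvalues $K_n(t)$ of $K(t)$ satisfy
$$K_n^{(j)}(t)=t^{\alpha-1-j}E_{\alpha,\alpha-j}\big((b-n^2)t^\alpha\big).$$
For $\beta=\alpha-j$ the term $k=1$ in \eqref{asym} vanishes. Hence, for $0<t\le T$,
\begin{equation}\label{Kn}
0<K_n(t)\le Ct^{\alpha-1}(1+n^2t^\alpha)^{-2},\qquad |K_n^{(j)}(t)|\le C_jt^{\alpha-1-j}.
\end{equation}

To a function $v$ on $(0,\pi)$ we associate
$$v^\sharp(y)=v(\xi)/\sin\xi,\qquad y=\cos\xi\in(-1,1).$$
We transport operators by this map without changing their names. The function $\sin n\xi$ becomes the Chebyshev polynomial $U_{n-1}$, and
$$-\Lambda h=(1-y^2)h''-3yh'-h .$$
Let $W^0=C[-1,1]$ and $W^j=W^{j,\infty}(-1,1)$ for $j=1,2$, with norms $|h|_j=\max_{i\le j}\|h^{(i)}\|_\infty$. Our state spaces are
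$$\D_k=\{v\in D(\Lambda^k):(\Lambda^kv)^\sharp\in W^2\},\qquad \|v\|_{\D_k}=|(\Lambda^kv)^\sharp|_2 .$$
Markov's inequality gives $|U_{n-1}|_2\le n^5$. Therefore
$$C_c^4(0,\pi)+D(\Lambda^4)\subset\D_1,\qquad C_c^6(0,\pi)+D(\Lambda^5)\subset\D_2 .$$
The space $\D_\infty=\bigcap_kD(\Lambda^k)$ consists of the $v$ with $v^\sharp\in C^\infty[-1,1]$. Integrals of functions of $y$ are taken in $W^0$. Minkowski's inequality applies to them in $W^1$ and $W^2$, since these norms are suprema of difference quotients.

\begin{lemma}\label{oper}
Let $j\in\{0,1,2\}$.
\begin{itemize}
\item[(i)] On $W^j$ we have $\|T_\alpha(t)\|\le C$ and $\|K(t)\|\le Ct^{\alpha-1}$ for $0<t\le T$. Also $K(t)h\ge K_1(t)\min h$ for $h\in W^0$.
\item[(ii)] For $t>0$, the operator $\Lambda T_\alpha(t)$ is bounded on $W^j$, and $\Lambda^2K(t)$ is an isomorphism of $W^j$. The map $t\mapsto\Lambda^2K(t)$ is smooth from $(0,\infty)$ to $\LL(W^j)$.
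\end{itemize}
\end{lemma}

\begin{proof}
If $h$ is a polynomial, so is $w=\partial_y^ie^{-t\Lambda}h$, and
$$w_t=(1-y^2)w_{yy}-(3+2i)yw_y-(i+1)^2w .$$
The sum of the first two terms on the right is nonpositive at any maximum point of $w$ in $[-1,1]$, endpoints included. So $e^{-t\Lambda}$ preserves positivity and $|e^{-t\Lambda}h|_j\le e^{-t}|h|_j$. Both facts extend to $h\in W^j$ by approximation with Bernstein polynomials, which preserves positivity and does not increase $|h|_j$. Now (i) follows from \eqref{sub}. We also see that $\Lambda^{-1}$ is bounded on $W^j$.

A multiplier $m_0+m_1n^{-2}+m_2n^{-4}+m_3n^{-6}+O(n^{-8})$ is bounded on $W^j$. Indeed, the first four terms give a polynomial in $\Lambda^{-1}$, and the remainder gives an absolutely convergent series because $|U_{n-1}|_2\le n^5$. By \eqref{asym}, the multipliers of $\Lambda T_\alpha(t)$ and of all derivatives $\Lambda^2K^{(i)}(t)$ have this form, locally uniformly in $t>0$. So does $1/(n^4K_n(t))$, since $K_n(t)>0$ and $n^4K_n(t)\to t^{-1-\alpha}/|\Gamma(-\alpha)|$. This proves (ii).
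\end{proof}

The next lemma is the standard approximate controllability argument (compare \cite{FY}), in a strong norm.

\begin{lemma}\label{approx}
Let $c\in\D_\infty$ with $c_{(n)}\ne0$ for all $n$. Let $J\subset(0,t)$ be a nonempty open interval. Every element of $\D_\infty$ is a limit in $\D_2$ of states $(K*cu)(t)$ with $u\in C_c^\infty(J)$.
\end{lemma}

\begin{proof}
Let $\ell\in\D_2^*$ vanish on these states and put $\ell_n=\ell(\sin n\xi)=O(n^9)$. The function $\sum_n\ell_nc_{(n)}K_n(s)$ is analytic for $s>0$ and vanishes on an interval, so it vanishes identically. Its Laplace transform gives $\sum_n\ell_nc_{(n)}/(z+n^2-b)=0$ for large $z$. Taking residues, we get $\ell_n=0$ for all $n$. Thus $\ell$ vanishes on $\D_\infty$, and the Hahn--Banach theorem concludes.
\end{proof}

At a fixed time, $v^+$ need not have two bounded derivatives. We shall estimate it after integration in time. For a bounded measurable $h:[0,T]\to W^0$ and a measurable set $J\subset[0,T]$, put
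$$[h]_J=\sup_{|\chi|\le1}\Big|\int_J\chi(t)h(t)\,dt\Big|_2,\qquad
\langle h\rangle=\sup_{t\le T}\Big|\int_0^th(s)\,ds\Big|_2 ,$$
where $\chi$ runs over measurable scalar functions. Let $\Delta_k$ be the forward difference of step $k>0$ in $y$. Exchanging suprema gives
\begin{equation}\label{diff}
[h]_J=\max_{j=0,1,2}\ \sup_{y,\,y+jk\in[-1,1]}\ k^{-j}\int_J|\Delta_k^jh(t,y)|\,dt .
\end{equation}
Clearly $[h]_J\le|J|\sup_J|h(t)|_2$ and $\langle h\rangle\le[h]_{[0,T]}$.

\begin{lemma}\label{int}
\begin{itemize}
\item[(i)] Let $\Omega$ be $C^1$ on $[t',t]$ with values in both $\LL(W^0)$ and $\LL(W^2)$, and let $h=0$ on $[0,t')$. Then, with operator norms in $\LL(W^2)$,
$$\Big|\int_{t'}^t\Omega(s)h(s)ds\Big|_2\le\Big(\|\Omega(t)\|+\int_{t'}^t\|\Omega'(s)\|ds\Big)\langle h\rangle .$$
\item[(ii)] Let $G$ be $C^1$ on $(0,T]$ with $\|G(t)\|\le Ct^{\alpha-1}$, in both $\LL(W^0)$ and $\LL(W^2)$. For each $s\in(0,T)$ there is $C_s$ such that
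\begin{equation}\label{osc}
\sup_t|G*h(t)|_2\le Cs^\alpha\sup_t|h(t)|_2+C_s\langle h\rangle .
\end{equation}
There is also a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{small}
[G*h]_J\le\omega(|J|)\,[h]_{[0,T]} .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is an integration by parts. For (ii), write $G=G_1+G_2$ with $G_1=G1_{(0,s)}$. By (i), $|G_2*h(t)|_2\le C_s\langle h\rangle$, and \eqref{osc} follows. Extend $h$ by zero to negative times. Then
$$\int_J\chi(t)\,G_1*h(t)\,dt=\int_0^sG(s')\Big(\int_J\chi(t)h(t-s')\,dt\Big)ds' ,$$
so $[G_1*h]_J\le Cs^\alpha[h]_{[0,T]}$. Take $\omega(x)=\inf_s(Cs^\alpha+C_sx)$.
\end{proof}

Finally we describe the noise. Fix $0<T_0<T_1<T$ and $1-\alpha<H'<1$. Let $\mathcal N$ be the space of $H'$-H\"older paths $Y:[0,T]\to D(\Lambda^5)$ that vanish on $[0,T_0]$ and are constant on $[T_1,T]$, with the H\"older norm. For $Y\in\mathcal N$ define
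\begin{equation}\label{Z}
Z(t)=\int_0^tK(t-s)\,dY(s):=K(t)Y(t)+\int_0^tK'(t-s)\big(Y(s)-Y(t)\big)ds .
\end{equation}
By \eqref{Kn}, $Z$ is continuous with values in $D(\Lambda^5)\subset\D_2$. It vanishes on $[0,T_0]$ and is Lipschitz on $[T_2,T]$ for each $T_2>T_1$. The corresponding norms are at most $C\|Y\|_{\mathcal N}$.

Let $B^H$ be an fBm with trace class covariance in a separable Hilbert space $U$, with $H>H'$. Let $\sigma\in C^1([0,T];\LL(U,D(\Lambda^5)))$ vanish outside $[T_0,T_1]$. Then
\begin{equation}\label{Y}
Y(t)=\int_0^t\sigma\,dB^H=\sigma(t)B^H(t)-\int_0^t\sigma'(s)B^H(s)\,ds
\end{equation}
belongs to $\mathcal N$ almost surely, and $Z$ is the stochastic convolution.

\section{Controllability Result}

We first define solutions for a fixed path $Y\in\mathcal N$. The deterministic equation is the case $Y=0$.

\begin{definition}
Let $v_0\in X$ and $u\in L^\infty(0,T)$. A mild solution of \eqref{eq1} is a function $v\in C([0,T];X)$ such that
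\begin{equation}\label{mild}
v(t)=T_\alpha(t)v_0+K*(\kappa v^++cu)(t)+Z(t),\qquad 0\le t\le T.
\end{equation}
We say that $u$ steers $v_0$ to $v_1$ if $v(T)=v_1$.
\end{definition}

Since $v\mapsto v^+$ is Lipschitz on $X$, Picard iteration gives a unique mild solution. Formula \eqref{mild} is equivalent to the integrated form of \eqref{eq1} for each sine coefficient. In particular, the solution does not depend on our choice to include $b$ in $A$.

We impose the following conditions on the profile.
\begin{itemize}
\item[$(\mathcal H.1)$] $c\in\D_\infty$ and $c^\sharp>0$ on $[-1,1]$.
\item[$(\mathcal H.2)$] $c_{(n)}\ne0$ for every $n\ge1$.
\end{itemize}

\begin{theorem}\label{main}
Let $0<\alpha<1$, $T>0$ and $a\ne b$, and assume $(\mathcal H.1)$--$(\mathcal H.2)$. There is a constant $C_*$ with the following property. Let $v_0\in\D_1$ and $Y\in\mathcal N$, and let $v_1\in\D_2$ satisfy $v_1\le0$ or $v_1\ge0$. For every
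$$R\ge\|v_0\|_{\D_1}+\|v_1\|_{\D_2}+\|Y\|_{\mathcal N}$$
there is a control with $\|u\|_{L^\infty(0,T)}\le C_*R$ that steers $v_0$ to $v_1$. Its restriction to $[0,T_1]$ depends on the data only through $R$ and the sign of $v_1$.
\end{theorem}

\begin{proof}
The proof is divided into six steps.

\step{Step 1. Reduction.}
Replacing $v$ by $-v$ exchanges $a$ and $b$, so we may assume $v_1\le0$. Fix times
$$T_1<T_2<t_0<t_1<T .$$
The letter $C$ denotes constants that depend only on $\alpha,a,b,c,H'$ and the fixed times. We shall choose parameters in the order
$$\nu,\quad\delta,\quad M,\quad\eta,\quad\tau,\quad\theta,\quad N,\quad L,\quad\eps .$$
The parameters $M,N,L$ are large and the others are small, each in terms of those before it. None depends on the data. The equation is positively homogeneous, so it suffices to treat data with
$$\|v_0\|_{\D_1}+\|v_1\|_{\D_2}+\|Y\|_{\mathcal N}\le\nu\delta .$$
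For these we must find uniformly bounded controls that all coincide on $[0,T_1]$.

Write $v(t,\xi)=c(\xi)p(t,\cos\xi)$ and put
$$G(t)h=\frac{K(t)(c^\sharp h)}{c^\sharp},\quad
\psi=\frac{(Ac)^\sharp}{c^\sharp},\quad
q^0=\frac{(T_\alpha v_0+Z)^\sharp}{c^\sharp},\quad
p_1=\frac{v_1^\sharp}{c^\sharp}.$$
Regarding scalars as constant functions of $y$, we can write \eqref{mild} as
\begin{equation}\label{peq}
p=q^0+G*(\kappa p^++u).
\end{equation}
By Lemma \ref{oper}, $\|G(t)\|\le Ct^{\alpha-1}$ on each $W^j$, and Lemma \ref{int} applies to $G$. Let $\Theta=G(T-t_0)$. Then $|\Theta^{-1}h|_2$ is equivalent to the $\D_2$ norm of $c(\xi)h(\cos\xi)$, and $\Theta^{-1}G(t)$ is smooth in $t>0$ with values in $\LL(W^j)$. In particular,
\begin{equation}\label{data}
\sup_t|q^0(t)|_2+|\Theta^{-1}q^0(T)|_2+|\Theta^{-1}p_1|_2\le C\nu\delta .
\end{equation}

We look for the control and the state in the form
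\begin{equation}\label{ansatz}
u=\bar u+J^{1-\alpha}\zeta'-\kappa\zeta^+,\qquad p=\zeta+q ,
\end{equation}
where $\bar u$ is smooth and $\zeta(t)$ is absolutely continuous with $\zeta(0)=0$. The identity $K_n=t^{\alpha-1}/\Gamma(\alpha)+(b-n^2)J^\alpha K_n$ gives $G*J^{1-\alpha}\zeta'=\zeta+G*(\psi\zeta)$. Hence \eqref{peq} becomes
\begin{equation}\label{qeq}
q=q^0+G*\bar u+G*g,\qquad g=\psi\zeta+\kappa m,\qquad m=(\zeta+q)^+-\zeta^+ .
\end{equation}
Note that $|m|\le|q|$ and $|\Delta_km|\le|\Delta_kq|$ pointwise.

\step{Step 2. The sweep and the smooth control.}
Let $F_0(y)=y^2/2$ and
$$\mathcal B=\{F\in W^2:|F-F_0|_2\le\tfrac12\}.$$
We give $\mathcal B$ the uniform topology. It is compact, and on it uniform convergence implies $C^1$ convergence. For $F\in\mathcal B$, let $\rho_F=F''$ on $[-1,1]$. Extend $\rho_F$ to the rest of $[-2,2]$ by the constant that makes its integral equal to $4$. Then $\frac12\le\rho_F\le\frac32$.

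Let $I=[t_0,t_0+4\delta]$, with $t_0+4\delta<t_1$. Define $\gamma=\gamma_F:I\to[-2,2]$ as the inverse of
$$z\longmapsto t_0+\delta\int_{-2}^z\rho_F .$$
If we had $q(t,y)=y$ and $\zeta=-\gamma$ on $I$, then $g$ would be
$$g_F=-\psi\gamma+\kappa\big((y-\gamma)^+-(-\gamma)^+\big).$$
The function $\int_I(y-\gamma)^+dt=\delta\int_{-2}^2(y-z)^+\rho_F(z)dz$ has second derivative $\delta F''$ on $[-1,1]$. With $(\phi_1,\phi_2,\phi_3)=(1,y,\psi)$, it follows that
\begin{equation}\label{record}
\int_Ig_F\,dt=\kappa\delta\Big(F+\sum_{i=1}^3\ell_i(F)\phi_i\Big),\qquad [g_F]_I\le C\delta .
\end{equation}
Here the $\ell_i$ are continuous real functions on $\mathcal B$, bounded by $C$. The second assertion uses \eqref{diff} and the convexity of $(y-\gamma)^+$.

We now choose five smooth controls. By Lemma \ref{oper}(i), there is a nonpositive $u_0\in C_c^\infty(0,T_0)$ with $G*u_0\le-2$ on $[T_0,T_2]$. By Lemma \ref{approx}, we can add to $u_0$ an element of $C_c^\infty(T_2,t_0)$ so that also $|G*u_0(t_0)-y|_2\le\nu/2$. The same lemma gives $u_1,u_2,u_3\in C_c^\infty(t_1,T)$ with
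\begin{equation}\label{ui}
|\Theta^{-1}(G*u_i)(T)-\phi_i|_2\le\nu .
\end{equation}
These choices precede that of $\delta$. Once $\delta$ is fixed, choose $u_4\in C_c^\infty(t_1,T)$ with
\begin{equation}\label{u4}
\big|\Theta^{-1}\big(G*(u_0+u_4)\big)(T)+\kappa\delta F_0\big|_2\le\nu\delta .
\end{equation}
Set
$$\bar u_F=u_0+u_4-\kappa\delta\sum_{i=1}^3\ell_i(F)u_i,\qquad \bar q_F=q^0+G*\bar u_F .$$
For small $\delta$, continuity of $G*u_0$ and \eqref{data} give
\begin{equation}\label{qbar}
|\bar q_F(t)-y|_2\le2\nu\ \text{ on }I,\qquad \bar q_F\le-1\ \text{ on }[T_0,T_2].
\end{equation}
There are $M\ge4$ and $L_0$, independent of $F$ and of the data, such that
\begin{equation}\label{M}
\sup_t|\bar q_F(t)|_2\le\frac M2-2,\qquad |\bar q_F(t)-\bar q_F(t')|_0\le L_0\int_{t'}^ts^{\alpha-1}ds .
\end{equation}
The second bound holds when $[t',t]$ lies in $[0,T_0]$ or in $[T_2,T]$. It follows from $T_\alpha'(t)v_0=K(t)Av_0$ and the properties of $Z$.

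\step{Step 3. The pulses.}
Let $T'=T-\eta>t_1$ and
$$P=[0,T_0]\cup[T_2,t_0]\cup[t_0+4\delta,T'] .$$
We define a continuous function $\zeta^0$ on $[0,T]$ with $\zeta^0(0)=0$. Outside $P$ we put
$$\zeta^0=0\ \text{ on }[T_0,T_2],\qquad \zeta^0=-\gamma_F\ \text{ on }I,\qquad \zeta^0=-M\,\frac{T-t}{\eta}\ \text{ on }[T',T].$$
Divide each component of $P$ into $N$ equal cells. Consider the step function equal to $M(1-\theta)/\theta$ on the first fraction $\theta\le\frac12$ of each cell and to $-M$ on the rest. It has mean zero on each cell. We obtain $\zeta^0$ on $P$ by replacing each jump, from a value $z$ to a value $z'$, by a \emph{ramp}
$$z+(z'-z)\big((t-s_j)/\eps\big)^\alpha,\qquad s_j\le t\le s_j+\eps .$$
The ramps start at the jump points, including the left endpoints of the components. Two more ramps, on $[T_0-\eps,T_0]$ and $[t_0-\eps,t_0]$, lead from $-M$ to the required values $0$ and $2$.

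There are at most $8N$ ramps, each with $1\le|z'-z|\le2M/\theta$. The distances between the $s_j$ stay bounded below as $\eps\to0$. On $P$, the function $\zeta^0$ does not depend on $F$.

Let $S\subset P$ be the union of the ramps and of the intervals where $\zeta^0=M(1-\theta)/\theta$. For small $\eps$ we have $|S|\le2\theta T$. The function $1_P\zeta^0$ is bounded by $M/\theta$, and its primitive is bounded by $MT/N+CMN\eps/\theta$. By \eqref{osc}, taking $N$ large and then $\eps$ small, we obtain
\begin{equation}\label{pulse}
\langle1_P\psi\zeta^0\rangle+\sup_t|G*(1_P\psi\zeta^0)(t)|_2\le\tau .
\end{equation}

\step{Step 4. The fixed point map.}
Put
$$\beta(t)=\sum_{s_j<t}(t-s_j)^{\alpha-1}.$$
The first ramp starts at $0$, so $\beta(t)\ge t^{\alpha-1}$. Let $\mathcal C$ be the set of pairs $(F,d)\in\mathcal B\times C([0,T'];W^0)$ such that
\begin{gather}
\sup_t|d(t)|_1\le\nu,\qquad [d]_I\le\nu\delta,\qquad [d]_S\le\tau,\label{C1}\\
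|d(t)-d(t')|_0\le L\int_{t'}^t\beta\qquad(0\le t'<t\le T').\label{C2}
\end{gather}
This set is nonempty and convex. By \eqref{diff} and the Arzel\`a--Ascoli theorem, it is compact in the uniform topology.

Given $(F,d)\in\mathcal C$, put $q=\bar q_F+d$ on $[0,T']$. For $t\in I$ put $r(t,y)=q(t,y)-y$. By \eqref{qbar} and \eqref{C1},
\begin{equation}\label{r}
\sup_I|r(t)|_1\le3\nu<1,\qquad [r]_I\le9\nu\delta .
\end{equation}
Extend $r(t,\cdot)$ continuously to $[-2,2]$ so that it is affine on $[-2,-1]$ and on $[1,2]$ and vanishes at $\pm2$. Its Lipschitz constant is still at most $3\nu$. Define the continuous function
$$\zeta(t)=-\gamma(t)-r(t,\gamma(t))\ \text{ on }I,\qquad \zeta=\zeta^0\ \text{ elsewhere}.$$
On $I$ we then have
\begin{equation}\label{front}
\zeta(t)+q(t,y)=y-\gamma(t)+r(t,y)-r(t,\gamma(t)),
\end{equation}
which has the sign of $y-\gamma(t)$. Thus the zero of the state follows $\gamma$ exactly.

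On $[0,T']$ define $m$ and $g$ as in \eqref{qeq}. On $(T',T]$ put $g=\psi\zeta$. Since $|q|_1\le M/2$ on $[0,T']$ and $q<0$ on $[T_0,T_2]$, the function $m$ vanishes outside $I\cup S$. Hence, almost everywhere,
\begin{equation}\label{split}
g=1_Ig+\kappa1_Sm+1_P\psi\zeta^0+1_{(T',T]}\psi\zeta^0 .
\end{equation}
Define $\Pi(F,d)=(\widehat F,\widehat d\,|_{[0,T']})$ by
$$\widehat d=G*g,\qquad \widehat F=F-\frac1{\kappa\delta}\,\Theta^{-1}\big(\bar q_F(T)+\widehat d(T)-p_1\big).$$
The functions $\gamma_F$, $\zeta$ and $g$ depend continuously on $(F,d)$ in the uniform norm. The operators $\Theta^{-1}G(T-s)$ are uniformly bounded on $W^0$ for $s\le T'$, and the last term of \eqref{split} does not depend on $(F,d)$. So $\Pi$ is continuous.

\step{Step 5. $\Pi$ maps $\mathcal C$ into itself.}

\step{Claim 1.} \emph{We have $[g-g_F]_I\le C\nu\delta$, and hence $[g]_I\le C\delta$.}

On $I$ we have $|\zeta+\gamma|\le3\nu$. It therefore suffices to estimate $h=(\zeta+q)^+-(y-\gamma)^+$. By \eqref{front},
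$$h(t,y)=1_{\{y>\gamma(t)\}}\big(r(t,y)-r(t,\gamma(t))\big).$$
This function is bounded by $6\nu$ and is $3\nu$-Lipschitz in $y$. If $\gamma(t)\notin(y,y+2k)$, then $\Delta_k^2h(t,y)$ equals $0$ or $\Delta_k^2r(t,y)$. The remaining times have measure at most $3\delta k$, and for them $|\Delta_k^2h|\le6\nu k$. The claim follows from \eqref{diff}, \eqref{r} and \eqref{record}.

\step{Claim 2.} \emph{We have $[m]_S\le3\tau$, and hence $\langle1_Pg\rangle\le C\tau$.}

Consider the ramp that starts at $s_j$. There $|\zeta'(t)|\ge\alpha\eps^{-\alpha}(t-s_j)^{\alpha-1}\ge\alpha/\eps$. Also $\beta(t)$ is at most $(t-s_j)^{\alpha-1}$ times a constant independent of $\eps$. By \eqref{M} and \eqref{C2}, for small $\eps$ the time increments of $q$ on the ramp are at most half those of $\zeta$. Thus $p=\zeta+q$ satisfies
$$|p(t,y)-p(t',y)|\ge\frac{\alpha}{2\eps}|t-t'|$$
for $t,t'$ in the ramp.

If $|p(t,y)|>Mk$, then $p(t,\cdot)$ has constant sign on $[y,y+2k]$, so $\Delta_k^2m(t,y)$ equals $0$ or $\Delta_k^2q(t,y)$. The other times in the ramp have measure at most $4Mk\eps/\alpha$, and for them $|\Delta_k^2m|\le Mk$. On the part of $S$ outside the ramps, $m=q$. Summing over the ramps in \eqref{diff}, we get
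$$[m]_S\le[q]_S+CNM^2\eps\le M|S|+\tau+CNM^2\eps\le3\tau$$
for $\theta$ and then $\eps$ small. The bound on $\langle1_Pg\rangle$ follows from \eqref{pulse}.

\step{Claim 3.} \emph{The function $\widehat d$ satisfies \eqref{C1} and \eqref{C2}.}

We have $|g|_1\le C$ on $I$ and $|m|_1\le M$ on $S$. For any measurable $J\subset[0,t]$, $\int_J(t-s)^{\alpha-1}ds\le|J|^\alpha/\alpha$. So \eqref{split} and \eqref{pulse} give
\begin{equation}\label{sup}
\sup_{t\le T}\big|G*(1_{[0,T']}g)(t)\big|_1\le C\delta^\alpha+CM|S|^\alpha+\tau\le\nu
\end{equation}
for $\delta,\tau,\theta$ small. Take $\tau\le\delta$. By \eqref{small}, \eqref{pulse} and Claims 1 and 2,
$$[\widehat d\,]_J\le C\omega(|J|)\,\delta+|J|\,\tau\qquad\text{for }J\subset[0,T'].$$
For $J=I$ this is at most $\nu\delta$ if $\delta$ and $\tau$ are small. For $J=S$ it is at most $\tau$ if $\theta$ is small. This proves \eqref{C1}.

We turn to \eqref{C2}. The function $g$ is continuous on $[0,T']$, and it involves $q$ only on $I\cup S$. On $I$,
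\begin{equation}\label{zlip}
|\zeta(t)-\zeta(t')|\le2|\gamma(t)-\gamma(t')|+|q(t)-q(t')|_0 .
\end{equation}
Therefore $|g(t)-g(t')|_0\le\int_{t'}^t\mu$ on $[0,T']$, where
$$\mu=C|(\zeta^0)'|+C(L_0+L)1_{I\cup S}\,\beta .$$
Writing $\widehat d(t)=\int_0^tG(s)g(t-s)ds$ and using $|g|_0\le CM/\theta$, we obtain
\begin{equation}\label{incr}
|\widehat d(t)-\widehat d(t')|_0\le C\int_{t'}^t\Big(\frac M\theta s^{\alpha-1}+J^\alpha\mu(s)\Big)ds .
\end{equation}
We need two elementary bounds. Both follow by splitting the integral over $(s_j,t)$ at its midpoint. First,
$$J^\alpha(1_{I\cup S}\,\beta)\le C|I\cup S|^\alpha\beta .$$
Second, the derivative $\chi_j$ of a ramp of height one has integral $1$ and satisfies $0\le\chi_j(s)\le\alpha/(s-s_j)$, so that
$$J^\alpha\chi_j(t)\le C(t-s_j)^{\alpha-1}\quad\text{uniformly in }\eps .$$
Finally, $|\gamma'|\le2/\delta$. The right side of \eqref{incr} is thus at most
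$$\big(L_1+C|I\cup S|^\alpha(L_0+L)\big)\int_{t'}^t\beta ,$$
with $L_1$ independent of $L$ and $\eps$. For small $\delta$ and $\theta$ we have $C|I\cup S|^\alpha\le\frac12$. Then \eqref{C2} holds with $L=2L_1+L_0$. This value does not depend on $\eps$, as Claim 2 required.

\step{Claim 4.} \emph{We have $\widehat F\in\mathcal B$.}

Write $O(x)$ for a function with $|\cdot|_2\le Cx$. By \eqref{data}, \eqref{ui} and \eqref{u4},
$$\Theta^{-1}\big(\bar q_F(T)-p_1\big)=-\kappa\delta\Big(F_0+\sum_i\ell_i(F)\phi_i\Big)+O(\nu\delta).$$
The operator $\Theta^{-1}G(T-s)-\mathrm{Id}$ vanishes at $s=t_0$ and has derivative bounded by $C$ on $I$. Lemma \ref{int}(i), Claim 1 and \eqref{record} give
$$\Theta^{-1}\int_IG(T-s)g(s)\,ds=\kappa\delta\Big(F+\sum_i\ell_i(F)\phi_i\Big)+O(\nu\delta+\delta^2).$$
By Lemma \ref{int}(i) and Claim 2, the corresponding integral over $P$ has norm at most $C_\eta\tau$, where $C_\eta$ may depend on $\eta$. The integral over $(T',T]$ is $O(M\eta^\alpha)$, because $\Theta^{-1}\psi\in W^2$ and $\Theta$ commutes with $G$.

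Take $\delta\le\nu$, then $M\eta^\alpha\le\nu\delta$, then $C_\eta\tau\le\nu\delta$. Adding the four contributions gives $\widehat F=F_0+O(\nu)$. The constant here depends on none of the parameters, so the claim holds if $\nu$ was chosen small enough.

\step{Step 6. Conclusion.}
By Schauder's theorem, $\Pi$ has a fixed point $(F,d)\in\mathcal C$. Extend $q$ to $[0,T]$ by $q=\bar q_F+G*g$. Since $\widehat F=F$, we have $q(T)=p_1$. To obtain \eqref{qeq} on all of $[0,T]$, it remains to show that $\zeta+q\le0$ on $[T',T]$, for then $m=0$ there.

By \eqref{M} and \eqref{sup}, $|q|_0\le M/2-2+\nu+CM\eta^\alpha\le M/2$ on $[T',T]$. This settles the times $t\le T-\eta/2$, where $\zeta\le-M/2$.

On $[T-\eta/2,T]$ we estimate the Lipschitz constant of $q$ in time. The term $\bar q_F+G*(1_Ig)$ contributes a constant $L_2$ independent of $\eta$ and of the later parameters. The term $G*(1_Pg)$ contributes at most $C'_\eta\tau$, by Claim 2 and Lemma \ref{int}(i) applied to $G'$. The last term of \eqref{split} contributes the derivative
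$$-MG(t-T')\psi+\frac M\eta\int_0^{t-T'}G(s)\psi\,ds ,$$
whose norm is at most $CM\eta^{\alpha-1}$. For $\eta$ and then $\tau$ small,
$$L_2+C'_\eta\tau+CM\eta^{\alpha-1}\le M/\eta .$$
Hence $\zeta(t)+q(t)\le q(T)=p_1\le0$, as required.

By the construction of $\zeta^0$ and by \eqref{zlip}, $|\zeta'|$ is bounded by a multiple of $\beta$ that is independent of the data. Since $J^{1-\alpha}\beta$ is bounded, the control \eqref{ansatz} with $\bar u=\bar u_F$ is bounded independently of the data. On $[0,t_0]$ it involves only $u_0$ and the fixed function $\zeta^0|_{[0,t_0]}$. The function $p=\zeta+q$ solves \eqref{peq}, and $p(T)=p_1$ because $\zeta(T)=0$. The theorem is proved.
\end{proof}

The next result shows that the assumption $a\ne b$, the restriction on the target, and some smoothness of the initial state are all needed.

\begin{theorem}\label{neg}
Let $0<\alpha<1$ and $T>0$, and assume $(\mathcal H.1)$--$(\mathcal H.2)$.
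\begin{itemize}
\item[(i)] If $a=b$ and $Y=0$, there is $v_0\in\D_\infty$ that no bounded control steers to $0$.
\item[(ii)] Let $Y\in\mathcal N$. If a bounded control steers $v_0\in X$ to $v_1\in\D_2$, then
$$\frac{T^{-\alpha}}{\Gamma(1-\alpha)}\,v_0+\kappa v_1^+\in C^1[0,\pi].$$
In particular, $v_1=0$ forces $v_0\in C^1[0,\pi]$. If $a\ne b$ and $v_0\in\D_1$, then $v_1$ has no simple zero in $(0,\pi)$.
\end{itemize}
\end{theorem}

\begin{proof}
The eigenvalues of $T_\alpha(T)$ are positive. By \eqref{asym}, they equal $c_0n^{-2}+O(n^{-4})$, where $c_0=T^{-\alpha}/\Gamma(1-\alpha)$.

(i) If $\kappa=0$, $Y=0$ and $v(T)=0$, then \eqref{mild} and \eqref{Kn} give
\begin{equation}\label{lin}
|(v_0)_{(n)}|\le Cn^2|c_{(n)}|\,\|u\|_\infty .
\end{equation}
This fails for $v_0=\sum_nn^3|c_{(n)}|\sin n\xi$, which belongs to $\D_\infty$.

(ii) By \eqref{Kn}, convolution with $K$ maps $L^\infty(0,T;X)$ into $C^\alpha([0,T];X)$. The other terms of \eqref{mild} are Lipschitz near $T$. Hence $\|v^+(T-s)-v_1^+\|_X\le Cs^\alpha$, with a constant depending on the solution. Also $\|\Lambda^{15/8}K(s)\|_{\LL(X)}\le Cs^{-1-7\alpha/8}$ by \eqref{Kn}. Therefore
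$$\int_0^TK(s)\big(v^+(T-s)-v_1^+\big)ds\in D(\Lambda^{15/8}).$$
The terms $v_1$, $Z(T)$ and $(K*cu)(T)$ lie in $D(\Lambda^2)$. Moreover $\int_0^TK_n=n^{-2}+O(n^{-4})$. So \eqref{mild} gives $\Lambda^{-1}(c_0v_0+\kappa v_1^+)\in D(\Lambda^{15/8})$. This means that $c_0v_0+\kappa v_1^+\in D(\Lambda^{7/8})\subset C^1[0,\pi]$. The last assertion follows because $v_1^+$ has a corner at each simple zero of $v_1$.
\end{proof}

These theorems do not decide the case of targets that change sign only through degenerate zeros. Nor do they identify the optimal space of initial states between $C^1$ and $\D_1$.

\begin{corollary}\label{cor}
Let $\alpha,a,b,c,v_0,v_1$ be as in Theorem \ref{main}. Let $H>1-\alpha$, and let $\sigma\in C^1([0,T];\LL(U,D(\Lambda^5)))$ have compact support in $(0,T)$.
\begin{itemize}
\item[(i)] There is a random control, not necessarily adapted, with bounded paths, for which the solution of \eqref{eq1} satisfies $v(T)=v_1$ almost surely.
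\item[(ii)] For every $\epsilon>0$ there is a bounded control, adapted to the filtration of $B^H$, for which $\mathbb P(v(T)=v_1)\ge1-\epsilon$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $T_0,T_1,H'$ so that the path $Y$ in \eqref{Y} lies in $\mathcal N$ almost surely. Let $E_R$ be the event that $\|v_0\|_{\D_1}+\|v_1\|_{\D_2}+\|Y\|_{\mathcal N}\le R$. It is $\mathcal F_{T_1}$-measurable, and $\mathbb P(E_R)\to1$ as $R\to\infty$.

On $E_R$, the map $\Pi$ for the rescaled data is $\mathcal F_{T_1}$-measurable in the sample point and continuous on the fixed compact set $\mathcal C$. Its fixed point set is therefore a measurable multifunction with nonempty compact values. Such a multifunction has a measurable selection \cite{KRN}. The resulting control is deterministic on $[0,T_1]$ and $\mathcal F_{T_1}$-measurable afterwards.

For (ii), take $R$ large. Off $E_R$, use the same control on $[0,T_1]$ and zero afterwards. For (i), use on each path the smallest positive integer $R$ for which $E_R$ occurs.
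\end{proof}

\section{Example}

Consider, with $0<\alpha<1$ and $\lambda\in\R$,
\begin{equation}\label{ex}
\left\{\begin{array}{l}
{}^CD_t^\alpha v=v_{\xi\xi}+\lambda|v|+\dfrac{2\sin\xi}{5-4\cos\xi}\,u(t),\qquad 0<\xi<\pi,\\[8pt]
v(t,0)=v(t,\pi)=0,\qquad v(0,\cdot)=v_0 .
\end{array}\right.
\end{equation}
This is \eqref{eq1} with $a=\lambda$, $b=-\lambda$ and $\sigma=0$. We have $c^\sharp(y)=2/(5-4y)$ and $c_{(n)}=2^{-n}$, so $(\mathcal H.1)$ and $(\mathcal H.2)$ hold.

Let $\lambda=0$. By \eqref{lin}, an initial state that can be steered to zero has sine coefficients $O(n^22^{-n})$, so it is real analytic. No nonzero compactly supported state can be steered to zero, at any time $T$.

Let $\lambda\ne0$. By Theorem \ref{main}, for every $T>0$ each $v_0\in C_c^4(0,\pi)$ can be steered exactly to zero, and also to each nonnegative or nonpositive $v_1\in C_c^6(0,\pi)$. By Corollary \ref{cor}, this remains true almost surely, with an anticipating control, if we add a noise $\chi(t)\sin(2\xi)\,dB^H(t)$. Here $\chi\in C_c^1(0,T)$ and $B^H$ is a scalar fBm with $H>1-\alpha$.

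The memory is as essential as the nonlinearity. Take $v_0=0$ and $v_1=-\sin\xi-\varphi(\xi)$, where $\varphi\in C_c^6(0,\pi)$ is nonnegative and not $C^\infty$. This target is reachable whenever $\alpha<1$ and $\lambda\ne0$. Suppose that it were reached for $\alpha=1$ by a bounded control. The semigroup $e^{-t\Lambda}$ is strongly continuous on $W^0$, so $v^\sharp$ would be continuous on $[0,T]\times[-1,1]$. Since $v_1^\sharp\le-1$, the solution would be negative for $t$ near $T$. There it would solve a linear heat equation with a source bounded in every $D(\Lambda^k)$. Then $v(T)\in\D_\infty$, which is a contradiction.

\begin{thebibliography}{99}

\bibitem{BM} K. Beauchard and F. Marbach. Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations. J. Math. Pures Appl. 136 (2020), 22--91.

\bibitem{CCEM} D. Cardona, S.-E. Chorfi, F. Et-tahri and L. Maniar. Controllability of nonlocal partial differential equations. arXiv:2610.38933 (2026).

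\bibitem{CZZ} F. W. Chaves-Silva, X. Zhang and E. Zuazua. Controllability of evolution equations with memory. SIAM J. Control Optim. 55 (2017), 2437--2459.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri and L. Maniar. Lack of terminal null controllability for abstract time-fractional evolution equations. arXiv:2612.17757 (2026).

\bibitem{Co} J.-M. Coron. Control and Nonlinearity. American Mathematical Society, Providence (2007).

\bibitem{FR} H. O. Fattorini and D. L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. Arch. Rational Mech. Anal. 43 (1971), 272--292.

\bibitem{Fu} S. Fu\v c\'\i k. Boundary value problems with jumping nonlinearities. \v Casopis P\v est. Mat. 101 (1976), 69--87.

\bibitem{FY} K. Fujishiro and M. Yamamoto. Approximate controllability for fractional diffusion equations by interior control. Appl. Anal. 93 (2014), 1793--1810.

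\bibitem{KRN} K. Kuratowski and C. Ryll-Nardzewski. A general theorem on selectors. Bull. Acad. Polon. Sci. 13 (1965), 397--403.

\bibitem{La} E. Lakhel. Controllability of fractional neutral functional differential equations driven by fractional Brownian motion with infinite delay. arXiv preprint (April 2016).

\bibitem{LZ} Q. L\"u and E. Zuazua. On the lack of controllability of fractional in time ODE and PDE. Math. Control Signals Systems 28 (2016), Article 10.

\bibitem{Ma} F. Mainardi. Fractional Calculus and Waves in Linear Viscoelasticity. Imperial College Press, London (2010).

\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon. Null controllability of the structurally damped wave equation with moving control. SIAM J. Control Optim. 51 (2013), 660--684.

\bibitem{Po} I. Podlubny. Fractional Differential Equations. Academic Press, San Diego (1999).

\bibitem{Tr} R. Triggiani. A note on the lack of exact controllability for mild solutions in Banach spaces. SIAM J. Control Optim. 15 (1977), 407--411.

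\bibitem{ZS} G. Zames and N. A. Shneydor. Dither in nonlinear systems. IEEE Trans. Automat. Control 21 (1976), 660--667.

\end{thebibliography}
\end{document}
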